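# Optimal number of exchanges for the parallel solution of an obstacle problem with two separated contact zones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study concerns the number of message exchanges needed to solve the three-dimensional finite difference obstacle problem when the grid is cut along a slice. Two processors know the domain and the load. Each knows the obstacle on one outer third, and the middle third has no obstacle. Local computation is free and a message has $S$ bits. For an error $2^{-b}$, with $b$ large and $b^{13}\le S\le 2^{b^{1/3}}$, the optimal number of exchanges, in the worst case over meshes, domains and data, is of order $b^{3/4}(\log S)^{-1/4}$. A lower bound is also obtained for a line of processors which exchange whole slices.

**Keywords:** obstacle problem, parallel algorithms, superlinear convergence, communication lower bounds

## 1. Introduction

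Let $n\ge30$, $h=1/(n+1)$ and $D\subset\{1,\dots,n\}^3$. Functions on $D$ are extended by zero, and $Av(x)=6v(x)-\sum_{y\sim x}v(y)$. The discrete obstacle problem reads

$$\begin{cases}\text{Find }u^*\text{ such that}\\ Au^*\ge f,\quad u^*\ge\phi\quad\text{in }D\\ Au^*=f\quad\text{wherever }u^*>\phi\end{cases}\tag{1}$$

Spitéri and Chau [11] solve it on the cube by an asynchronous projected Richardson method, in which neighbouring processors exchange slices of the grid. Their contraction argument gives a number of exchanges proportional to the number of correct digits, with a factor depending on the mesh. We ask how far this number can be reduced by any algorithm, when the cut is far from the obstacle.

Let $D^-$ and $D^+$ be the parts of $D$ where $hx_3\le1/3$ and $hx_3\ge2/3$. Assume that

$$|f|\le h^2,\qquad \phi\le1,\qquad \phi=-\infty\text{ outside }D^-\cup D^+.\tag{2}$$

Two processors know $D$ and $f$. The lower one knows $\phi$ on $D^-$, and the upper one knows $\phi$ on $D^+$. In an *exchange*, each sends the other $S$ bits, computed in any way from its data and the earlier messages. Finally, each returns $u^*$ on its half of the grid, with maximum error at most $\varepsilon=2^{-b}$.

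Let $r(b,S)$ be the least number of exchanges which suffices for all $n$, $D$, $f$ and $\phi$. For $b$ large and $b^{13}\le S\le2^{b^{1/3}}$, we prove that

$$c\,\frac{b^{3/4}}{(\log S)^{1/4}}\ \le\ r(b,S)\ \le\ C\,\frac{b^{3/4}}{(\log S)^{1/4}}.\tag{3}$$

Here and below, $c$ and $C$ denote positive absolute constants, and logarithms are in base 2. Thus convergence can be superlinear, uniformly in the mesh and the obstacle, and the exponent $3/4$ is optimal.

Three restrictions should be noted:

- The upper bound counts only communication. Its local work is exponential.
- The lower bound uses meshes with $\log n$ of order $(b\log S)^{1/4}$, so it concerns tolerances far below $h^2$.
- The lower bound uses a specially shaped domain. It carries over to the cube if the middle third may contain a contact set known in advance.

Overlapping Schwarz methods converge linearly at a rate independent of the mesh [4], which corresponds to $O(b)$ exchanges. Semismooth Newton methods are locally superlinear on a fixed mesh [6]. We know of no earlier $o(b)$ bound that is uniform in the mesh and the obstacle.

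On the side of lower bounds, Tsitsiklis and Luo [12] count the bits needed in convex optimization. Arjevani and Shamir [1] count rounds, under a structural assumption on the algorithm. The closest unconditional result is that of Assadi, Karpov and Zhang [2] for linear programs in the plane. In these works the functions or constraints may be chosen freely, whereas (1) is governed by the Laplacian. We borrow the sampling idea of Clarkson [5], the pointer chasing argument of Nisan and Wigderson [10], and the use of nested instances as in [2].

Section 2 proves the upper bound. Section 3 proves the lower bound and applies it to the line of processors of [11].

## 2. Convergence analysis

### 2.1. Preliminaries and background

The maximum principle gives $|A^{-1}f|\le1/8$. After subtracting $A^{-1}f$ we have $f=0$, hence $u^*\ge0$. So we may assume in this section that $0\le\phi\le2$ on $D^\pm$.

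Let $Y^\pm$ be the space of functions which are harmonic ($Ay=0$) on $D\setminus D^\pm$. For $y\in Y^\pm$, put $\|y\|=\max_D|y|$ and $|y|_*=\max_{D^\mp}|y|$. Comparison with an affine function of $x_3$ gives $|y|_*\le\|y\|/2$. Let $\mathcal B^\pm$ be the ball of radius 4 in $Y^\pm$.

Low-dimensional approximation of harmonic functions is classical (see [3]). We need the following form, which is uniform in $D$.

**Lemma 1** *Let $R$ restrict $y\in Y^-$ to the upper half, both spaces having the maximum norm. Let $\Gamma$ be the slice $x_3=\lfloor5/(12h)\rfloor$. Then*

$$\|Ry\|\le Cn^{-2}\sum_\Gamma|y|.\tag{4}$$

*For $0<\delta\le1/2$ there is a linear map $R_\delta$ of rank at most $C\log^2(1/\delta)$ with $\|R-R_\delta\|\le\delta$. The reflected statements hold for $Y^+$.*

**Proof:** Let $B$ be the diagonal block of $A$ for a slice of the full cube. Its eigenvalues, in increasing order, are $2\cosh\alpha_i$ with $\alpha_i\ge ch\sqrt i$. Let $M$ have the same eigenvectors and the eigenvalues $e^{-\alpha_i}$, so that $M=(B-M)^{-1}$.

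The matrix $M^l$ is the Poisson kernel of the semi-infinite box at distance $l$, and it dominates that of $D$. Its entries are at most $4h^2\sum_ie^{-l\alpha_i}$, which is at most $Ch^2$ for $l\ge1/(12h)$. This proves (4).

Let $y_l$ be the trace of $y$ on slice $l$, and let $E_l$ be the extension by zero from the points of $D$ in that slice. Block elimination from the top gives $y_l=M_ly_{l-1}$ for $hl>1/3$, where

$$M_{n+1}=0,\qquad M_l=E_l\big(E_l^T(B-M_{l+1})E_l\big)^{-1}E_l^T .$$

By induction, $0\le M_l\le(B-M_{l+1})^{-1}\le M$ as quadratic forms. So the singular values satisfy $\sigma_i(M_l)\le e^{-ch\sqrt i}$.

Horn's inequality [7] states that $\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y)$. There are at least $c/h$ factors $M_l$ between the lower third and $\Gamma$. Their product therefore has $\sigma_j\le e^{-c\sqrt j}$. Truncating its singular value decomposition and using (4) gives $R_\delta$. ∎

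For a function $y$ on $D^-$, let $F(y)\in Y^-$ solve the problem with obstacle $\phi-y$ on $D^-$ and no obstacle elsewhere. For $I\subset D^-$, let $F_I(y)$ equal $\phi-y$ on $I$ and be harmonic on $D\setminus I$. The maximum principle gives $F(y)\ge F_I(y)$, with equality when $I$ is the contact set. The affine maps $F_I$, and hence $F$, are nonexpansive in the maximum norm.

Define $G$ in the same way from $D^+$. Then $G\circ F$ is a contraction of $\mathcal B^+$ with factor $1/4$. Splitting $Au^*$ into its parts on $D^+$ and $D^-$ shows that

$$u^*=y^*+F(y^*),\qquad y^*=G(F(y^*)).$$

Let $\Phi_I(y)=n^{-2}\sum_\Gamma F_I(y)$ and $\Phi=\max_I\Phi_I$. Since $F-F_I$ is nonnegative, (4) shows that one scalar controls the whole linearization error:

$$|F(y)-F_I(y)|_*\le C\big(\Phi(y)-\Phi_I(y)\big).\tag{5}$$

Put $\tau=\varepsilon/100$. Lemma 1 has three consequences.

**(a)** The ball $\mathcal B^\pm$ contains a net of at most $2^{Cb^3}$ points which approximates each element within $\tau^2$ on the opposite half. To *send* $y$ means to send the name of such a point $\hat y$.

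**(b)** With $Cb^5$ bits, one can describe $F_I$ on all of $\mathcal B^+$ with error at most $\tau$ on $D^+$. Indeed, let $j$ be the rank of $R_{\tau^2}$, and choose $y_1,\dots,y_j\in\mathcal B^+$ whose images under this map span the largest volume. By Cramer's rule, each $y\in\mathcal B^+$ satisfies $|y-\sum\lambda_iy_i|_*\le4(j+1)\tau^2$ with all $|\lambda_i|\le1$. It is therefore enough to send $F_I(0)$ and the $F_I(y_i)$.

**(c)** For $0<\delta\le1/2$, the sets $I$ can be divided into at most $2^{C\log^3(1/\delta)}$ classes such that, within a class,

$$|(\Phi_I-\Phi_{I'})(y)-(\Phi_I-\Phi_{I'})(y')|\le\delta\|y-y'\|\qquad(y,y'\in Y^+).\tag{6}$$

Indeed, the linear part of $\Phi_I$ is $\pi_I\circ R$ with $\|\pi_I\|\le1$. The functionals $\pi_I\circ R_{\delta/4}$ lie in a ball of radius 2 and dimension at most $C\log^2(1/\delta)$. We divide this ball into sets of diameter at most $\delta/2$.

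### 2.2. A superlinear parallel method

Define the *gap* of a class $K$ by

$$\gamma_K(y)=\Phi(y)-\max_{I\in K}\Phi_I(y).$$

It is 2-Lipschitz for $|\cdot|_*$. Put $s=\lfloor\sqrt S\rfloor$.

The upper processor holds $y\in\mathcal B^+$ and a bound $\rho\ge\|y-y^*\|$, initially $y=0$ and $\rho=4$. The lower one holds a list $\mathcal L$ of classes, initially all of them. While $\rho>\varepsilon/4$, they repeat the following cycle.

1. The upper processor sends $y$ and $\rho$. The lower one deletes from $\mathcal L$ the classes with $\gamma_K(\hat y)>2\rho$.
2. The lower processor selects at most $s$ classes of $\mathcal L$. It chooses them so that, at every point of the net, fewer than $|\mathcal L|/\sqrt s$ classes of $\mathcal L$ have a strictly smaller gap than all the selected ones. In each selected class it takes the set $I$ maximizing $\Phi_I(\hat y)$, and describes $F_I$.
3. Let $\tilde F$ be the pointwise maximum of these maps on $D^+$. The upper processor finds the fixed point of $G\circ\tilde F$ within $2\tau$. It does so by local iteration, using the descriptions truncated to $[-2,2]$.
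4. From this point, the processors perform a fixed number $\nu$ of iterations of $G\circ F$, sending each intermediate result. Let $y',y''$ be the last two iterates. The new $y$ is $y''$. The new $\rho$ is $\|y''-y'\|+3\tau$, rounded up to a multiple of $\tau$.

**Proposition 1** *Assume (2), with $b$ large and $S\ge b^{13}$. For suitable $\nu$ and $\delta$, the method solves (1) within $2^{-b}$ in at most $C\big(1+b^{3/4}(\log S)^{-1/4}\big)$ exchanges.*

**Proof:** Messages have at most $Csb^5\le S$ bits. The selection in step 2 exists. Indeed, $s$ random classes miss the $\lceil|\mathcal L|/\sqrt s\rceil$ best ones at a given point with probability at most $e^{-\sqrt s}$, and the net has fewer than $e^{\sqrt s}$ points.

Each iteration of step 4 has rounding error at most $2\tau$. Hence $\|y''-y^*\|\le\frac13\|y''-y'\|+\frac83\tau$, and $\rho$ remains a valid bound.

In step 1 we have $|\hat y-y^*|_*\le\rho$. So a class with zero gap at $y^*$ is never deleted, and every remaining class satisfies

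$$\gamma_K(y^*)\le4\rho.\tag{7}$$

Let $\gamma$ be the smallest gap at $y^*$ among the selected classes. By (6), the set $I$ taken in that class satisfies

$$\Phi(y^*)-\Phi_I(y^*)\le\gamma+\delta\rho+2\tau.$$

We have $F_I\le\tilde F\le F$, and $G\circ\tilde F$ contracts with factor $1/4$. By (5), step 3 therefore ends within $C(\gamma+\delta\rho+\tau)$ of $y^*$. For a large absolute constant $\nu$, the new bound satisfies $\rho'\le(\gamma+\delta\rho)/20+11\tau$. Unless the method stops, $\rho'>25\tau$, and then

$$\rho'\le(\gamma+\delta\rho)/10.$$

In particular $\rho'\le\rho/2$, by (7). There are two cases.

*First case: $\gamma\le\delta\rho$.* Then $\rho'\le\delta\rho$. This happens at most $(b+4)/\log(1/\delta)$ times.

*Second case: $\gamma>\delta\rho$.* Then $\rho'\le\gamma/5$. Every class which survives the next deletion has $\gamma_K(y^*)\le4\rho'<\gamma-4\tau$. At a net point approximating $y^*$, its gap is strictly smaller than those of all the selected classes. So $|\mathcal L|$ is divided by at least $\sqrt s$. This happens at most $C\log^3(1/\delta)/\log S$ times.

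Each cycle uses a bounded number of exchanges. The choice $\log(1/\delta)=(b\log S)^{1/4}$ gives the stated count. Finally, the processors send $y$ and then $F(\hat y)$. Each adds the two functions on its own half, with error at most $3\rho/2+2\tau\le\varepsilon$. ∎

## 3. Lower bound

We construct problems whose solution performs a long chain of table lookups, alternately in $D^-$ and $D^+$. The middle third holds about $p^2$ tubes, each of which attenuates a signal by $e^{-O(p)}$. The same tubes are used $J$ times, at decreasing amplitudes.

### 3.1. Test problem

A *station* is the following graph. It has five *inlets* $i$ and 25 *forks* $(i,j)$, with $1\le i,j\le5$. For each $j$ it has a *triple* of three *rooms*, each with its own *tap* and *outlet*. The edges are as follows:

- Inlet $i$ is joined to the five forks $(i,j)$.
- Each room of triple $j$ is joined to the forks $(1,j),\dots,(4,j)$ and to its tap.
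- This tap is joined to the fork $(5,j)$ and to its outlet.

Take $p^2$ stations in cyclic order, with $p$ even. The first outlet of triple $j$ is joined by a *link* to inlet $j$ of the next station. All degrees are at most 6.

Draw one station in $\mathbb Z^3$, with internally disjoint paths of equal length as edges. Equal lengths are obtained from any drawing by a large even dilation followed by detours. The five paths at a room leave, in the above order, in the directions

$$z_1,\dots,z_5=e_1,\,-e_1,\,e_2,\,e_3,\,-e_3.$$

The sixth neighbour of the room is unused.

Take a $p\times p$ array of vertical columns of constant width, numbered along a Hamiltonian cycle, with a box of constant size at each end. Odd stations go in the bottom boxes and even stations in the top boxes. The links leaving a station run straight along its column to the empty box. They then enter the adjacent box, which holds the next station. So each link consists of one long vertical segment and a bounded number of unit edges.

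Multiply all coordinates by an even integer $L$, and form $D$ from the following pieces:

- Each room becomes the open $\ell^1$ ball of radius $L$.
- Each long segment becomes a tube: the union of the open $\ell^1$ balls of radius $L/2$ whose centres run between the midpoints of its first and last edges.
- Each other edge of the drawing not incident to a room becomes the open $\ell^1$ ball of radius $L/2$ about its midpoint.
- The remaining vertices are kept as single points, called *joints*. The third outlet of each triple is removed.

Two open $\ell^1$ balls with integer centres and radii contain no adjacent points if the distance between the centres is at least the sum of the radii. So the pieces communicate only through joints at their tips, and a tip has exactly one neighbour in its piece. Paths of equal length thus give isomorphic subgraphs, whatever their turns.

We take $L$ of order $n/p$, so that $D$ fits in the cube with the boxes in the outer thirds. We assume that $L$ exceeds a large constant.

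We use three classical facts in $\mathbb Z^3$ [8, Sections 1.5 and 1.7]:

- A nonnegative harmonic function on a ball varies by a bounded factor on the concentric ball of half the radius.
- On a ball of radius $\ell$, the differences of order $i\le2$ of a harmonic function at the centre are at most $C\ell^{-i}$ times its maximum modulus.
- The Green function, and the probability that the walk from $0$ hits $x$, are at most $C/(1+|x|)$.

The harmonic measure of a tip is at least $1/6$ at its neighbour. Chaining the first fact along the axis shows that it is at least $L^{-C}$ on the whole axis of a ball, and at least $(Le^p)^{-C}$ on that of a tube.

A *word* is a sequence of between 1 and $J$ letters from $\{1,\dots,m\}$. Each word $\mathbf a$ receives its own *site* $x_{\mathbf a}$, at the same position in every room. The sites lie in the central cube $X=\{|x|_\infty\le\kappa L\}$, where $\kappa$ is a small absolute constant. The *pins* of $\mathbf a$ are the sites of its proper prefixes. Two words are *siblings* if they differ only in the last letter.

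The sites are *admissible* if the following conditions hold:

- If $\mathbf a,\mathbf a'$ are siblings and $\mathbf a$ is a prefix of $\mathbf c$, possibly equal to it, then $|x_{\mathbf c}-x_{\mathbf a}|\le|x_{\mathbf a'}-x_{\mathbf a}|/10$.
- If $J>1$, then $J\le\log L$ and distinct sites are at least $L^{3/4}$ apart.

**Lemma 2** *Assume that the sites are admissible. Consider a room with its five tips and the path to its tap. For each word $\mathbf a$ there is a function $P_{\mathbf a}$ on this set, with $|P_{\mathbf a}|\le C$, which vanishes at the tap and the pins of $\mathbf a$. It is harmonic except at these points and the first four tips. For $\mathbf a,\mathbf a',\mathbf c$ as above,*

$$P_{\mathbf a'}(x_{\mathbf c})-P_{\mathbf a}(x_{\mathbf c})\ge L^{-C}.\tag{8}$$

*Moreover, the walk from $x_{\mathbf a}$ leaves the room at the fifth tip, without meeting a pin, with probability at least $L^{-C}$.*

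**Proof:** Let $g_i$ be the harmonic measure of the tip $Lz_i$ in the room. Put $\omega=g_i(0)\ge L^{-C}$ and $\beta=(g_1(e_1)-g_1(-e_1))/2$.

Reflection in the planes $x_2=l+1/2$ and the maximum principle show that $g_1$ decreases with $|x_2|$. The same holds for $|x_3|$. So $g_1\le\omega$ on the plane $x_1=0$. Comparison with $\omega(1+x_1/L)$ on $x_1<0$ gives $g_1(-e_1)\le\omega(1-1/L)$. The mean value property at $0$ then gives $\beta\ge\omega/L$.

By the classical facts, $\beta\le C\omega/L$, and on $X$

$$g_i(x+e)-g_i(x)=\beta\,z_i\cdot e+O(\kappa\omega/L)$$

for every unit lattice vector $e$.

Ignore the pins for the moment. For $i\le4$, take the harmonic function equal to 1 at tip $i$ and to 0 at the other three tips and the tap. On the room it equals $\tilde g_i=g_i+\lambda_ig_5$. Here $0\le\lambda_i\le1/3$, since the fifth tip has only two neighbours in $D$.

Let $V$ be the $4\times4$ matrix with rows $(1,z_i)+\lambda_i(1,z_5)$. Since $(1,z_5)=(1,z_1)+(1,z_2)-(1,z_4)$, we have

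$$|\det V|=2(1+\lambda_1+\lambda_2-\lambda_4)\ge4/3.$$

Put $(q_0,q_1,q_2,q_3)^T=V^{-1}\tilde g$ and $\xi=(q_1,q_2,q_3)/q_0$. Then on $X$,

$$q_0=\omega(1+O(\kappa)),\qquad \xi(x)-\xi(x')=\frac\beta\omega\big(x-x'+O(\kappa|x-x'|)\big).$$

Consider the harmonic function

$$P^0_{\mathbf a}=|\xi(x_{\mathbf a})|^2q_0-2\,\xi(x_{\mathbf a})\cdot(q_1,q_2,q_3)=q_0\big(|\xi-\xi(x_{\mathbf a})|^2-|\xi|^2\big).$$

For small $\kappa$, the first admissibility condition gives

$$P^0_{\mathbf a'}(x_{\mathbf c})-P^0_{\mathbf a}(x_{\mathbf c})\ge c\,\omega\,|x_{\mathbf a'}-x_{\mathbf a}|^2/L^2.$$

If $J=1$ there are no pins, and (8) follows.

If $J>1$, the right side is at least $c\omega L^{-1/2}$. Keep the boundary values of $P^0_{\mathbf a}$ and impose zero at the pins. Since $|P^0_{\mathbf a}|\le C\omega$ on $X$, the value at any other site changes by at most $C\omega JL^{-3/4}$. This proves (8). The same estimate applies to $g_5$, which is at least $c\omega$ on $X$, and gives the last assertion. ∎

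### 3.2. Implementation of a chain of tables

Let $k=p^2J$, and let $T_1,\dots,T_{k-1}$ be maps of $\{1,\dots,m\}$ into itself. Put $a_1=1$ and $a_{t+1}=T_t(a_t)$.

**Proposition 2** *For admissible sites there are a number $\eta\ge(ne^p)^{-C}$ and a load $f$, both independent of the tables, and an obstacle $\phi$, such that (2) holds and:*

- *$\phi$ depends only on the odd tables in $D^-$, and only on the even tables in $D^+$;*
- *$|u^*|\le h^2/6$;*
- *$a_k$ is determined by the even tables and any approximation of $u^*$ on $D^+$ within $\eta^{k+2}$.*

**Proof:** The *entries* of a station are the five outlets linked to its inlets. Its *terminals* are its entries and its own outlets. Its *zone* consists of its points and its incoming links, without the terminals. The *flux* of a function into a terminal is its value at the neighbour of that terminal in the zone.

We first construct three functions.

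*The address field.* Put $P_{\mathbf a}$ in all fifteen rooms, and zero on the paths from the taps to the outlets, ends included. Extend it towards the entries as follows.

Suppose that a joint has a value and that all its adjacent pieces but one are filled. Fill the last piece harmonically, choosing the value at its far tip so that the function is also harmonic at the joint. By the bounds on harmonic measure, this is possible and multiplies the maximum by at most $(Le^p)^C$.

The three paths reaching a fork give it the same value, since they are identical. So do the five paths reaching an inlet. We obtain $P_{\mathbf a}$, harmonic in the zone except at the pins, with zero value and zero flux at every outlet. Let $y_j(\mathbf a)$ be its value at entry $j$.

*The contact field.* Let $Z_{\mathbf a}$ vanish at the terminals and the pins. Let it satisfy $AZ_{\mathbf a}=\mu$ at the fifteen sites $x_{\mathbf a}$ and be harmonic elsewhere in the zone. By symmetry its flux is the same into all outlets. Choose $\mu$ so that this flux is 1.

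A unit source produces a flux equal to the harmonic measure of the terminal at that source. So Lemma 2 gives $1/15\le\mu\le L^C$. For a number $0<\theta\le1$ fixed below, put

$$\psi_j(\mathbf a)=6y_j(\mathbf a)-\big(\text{flux of }P_{\mathbf a}+\theta Z_{\mathbf a}\text{ into entry }j\big).$$

*The output field.* A *cell* is a room with its tap and their paths to the forks and the outlet. Consider functions on a cell which vanish at the forks and the pins of $\mathbf a$, and are otherwise harmonic except at $x_{\mathbf a}$ and the outlet. By Lemma 2, the source at $x_{\mathbf a}$ can be adjusted to give any pair (value, flux) at the outlet. The function depends linearly on this pair.

Let $\mathbf a^+$ be a word at the next station, and write $y_j,\psi_j$ for its numbers. In the three cells of triple $j$, prescribe the pairs

$$(y_j,\ \psi_j),\qquad(-y_j,\ -6y_j),\qquad(0,\ 6y_j-\psi_j).\tag{9}$$

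Let $U_{\mathbf a,\mathbf a^+}$ be the resulting function, extended by zero in the zone.

The three pairs have sum zero, so $U_{\mathbf a,\mathbf a^+}$ is harmonic at the forks. It is harmonic at the second outlets, and it vanishes at the third ones, which are not in $D$. At the first outlets it has the same value as $P_{\mathbf a^+}+\theta Z_{\mathbf a^+}$. By the definition of $\psi_j$, the function obtained by joining the two is harmonic there.

All these functions, and $P_{\mathbf a}+\theta Z_{\mathbf a}$, are bounded by $\Lambda=(ne^p)^C$ for a large $C$ independent of $\theta$. We may also assume that the right side of (8) is at least $1/\Lambda$. Fix $\theta=\Lambda^{-3}$ and $\eta=\Lambda^{-5}$.

*The solution.* Visit $t\in\{1,\dots,k\}$ takes place at station $t$ modulo $p^2$. Its word

$$\mathbf a_t=(\dots,a_{t-2p^2},a_{t-p^2},a_t)$$

lists the letters received at that station so far. Let $w_t$ be $P_{\mathbf a_t}+\theta Z_{\mathbf a_t}$ at this station, joined, if $t>1$, to $U_{\mathbf a_{t-1},\mathbf a_t}$ at the preceding one. Extend it by zero, and put

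$$v=\sum_{t=1}^k\eta^tw_t .$$

Call a site *active* if it belongs to a word visited at its station. Away from the active sites, $Aw_t$ equals $-\theta$ at the outlets of the visited station and zero elsewhere. For $t=1$ there is an additional term at the entries and their neighbours, which does not depend on the tables.

Let $f=Av$ away from the active sites, and $f=0$ on them. Then $f$ vanishes at all sites and is independent of the tables. Since $|v|\le2\eta\Lambda\le h^2/12$, we have $|f|\le h^2$.

At a site of $\mathbf a_t$, the earlier terms $w_{t'}$ are harmonic. Therefore

$$Av\ge\eta^t(\theta/15-24\eta\Lambda)>0\tag{10}$$

at this site.

*The obstacle.* Fix a station $\sigma\in\{1,\dots,p^2\}$ and put $t_i=\sigma+(i-1)p^2$. For any word $\mathbf c$, form $\mathbf c^+$ by applying $T_{t_i}$ to its $i$-th letter. If $\sigma=p^2$, also put the letter 1 in front. Thus $\mathbf a_t^+=\mathbf a_{t+1}$.

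Write $\mathbf c_i$ for the prefix of length $i$, and define in the rooms

$$W_{\mathbf c}=\sum_i\eta^{t_i}\big(P_{\mathbf c_i}+\theta Z_{\mathbf c_i}+\eta\,U_{\mathbf c_i,\mathbf c_i^+}\big),$$

omitting the last function when $t_i=k$. In each room set $\phi(x_{\mathbf c})=W_{\mathbf c}(x_{\mathbf c})$. Set $\phi=-\infty$ away from the sites. This uses only the tables of the station, whose indices all have the parity of $\sigma$.

Let $\mathbf a$ be the last word visited at the station, so that $v=W_{\mathbf a}$ in its rooms. If $\mathbf c$ is a prefix of $\mathbf a$, then $x_{\mathbf c}$ is a pin of every longer prefix. The later terms vanish there, and so $v(x_{\mathbf c})=\phi(x_{\mathbf c})$.

Otherwise, let $i$ be the first position at which $\mathbf c$ and $\mathbf a$ differ. The earlier terms cancel, and (8) gives

$$v(x_{\mathbf c})-\phi(x_{\mathbf c})\ge\eta^{t_i}\big(\Lambda^{-1}-2\theta\Lambda-8\eta\Lambda\big)\ge\eta^{k+1}.\tag{11}$$

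Together with (10), this shows that $v$ solves (1), whose solution is unique.

At the last station, $v-\phi$ vanishes at the sites of $\mathbf a_k$. By (11), it is at least $\eta^{k+1}$ at the sites of every other word of length $J$. An approximation within $\eta^{k+2}$ therefore identifies $a_k$. ∎

### 3.3. Number of exchanges

The next lemma adapts the argument of [10] to our setting.

**Lemma 3** *Let the tables be independent and uniformly random, with $m\ge Ck^4S$. One processor holds the odd tables and the other the even ones. After $k-2$ exchanges, the processor which does not hold $T_{k-1}$ finds $a_k$ with probability at most $1/2$.*

**Proof:** By averaging, we may assume that the algorithm is deterministic. Let $\Pi_t$ consist of the first $t$ exchanges and $a_1,\dots,a_{t+1}$. Each value of $\Pi_t$ imposes separate conditions on the two inputs, so they remain independent given $\Pi_t$.

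Let $\Delta_t$ be the expected total variation distance between the law of $a_{t+2}$ given $\Pi_t$ and the uniform law. Then $\Delta_0=0$.

Let $\zeta$ be the message sent in exchange $t+1$ by the holder of $T_{t+2}$. Let $d_a$ be the distance from uniform of the law of $T_{t+2}(a)$ given $(\Pi_t,\zeta)$. Given $\Pi_t$, the other message and $a_{t+2}$ are jointly independent of $(T_{t+2},\zeta)$. Hence

$$\Delta_{t+1}=\mathbb E\,d_{a_{t+2}}\le\Delta_t+\frac1m\sum_a\mathbb E\,d_a .$$

By Pinsker's inequality, $\mathbb E\,d_a^2$ is at most the mutual information between $T_{t+2}(a)$ and $(\Pi_t,\zeta)$. The table entries are independent, so the sum of these informations is at most the entropy of $(\Pi_t,\zeta)$. This entropy is at most $k(2S+\log m)$. By the Cauchy–Schwarz inequality,

$$\Delta_{k-2}\le k\sqrt{k(2S+\log m)/m}\le1/4 .$$

By conditional independence, the final answer is correct with probability at most $1/m+\Delta_{k-2}$. ∎

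Proposition 2 and Lemma 3 show that more than $k-2$ exchanges are needed whenever there are admissible sites with

$$m\ge Ck^4S,\qquad b\ge Ck(p+\log n),\qquad k=p^2J.\tag{12}$$

This also holds for randomized algorithms which succeed with probability $2/3$.

**Proposition 3** *For $b$ large and $b\le S\le2^{b^{1/3}}$, we have $r(b,S)\ge c\,b^{3/4}(\log S)^{-1/4}$.*

**Proof:** Put $\ell=(b\log S)^{1/4}$, so that $\ell\ge\log S$. Take $J=\lceil\ell/\log S\rceil$ and $p=2\lceil c_0\ell\rceil$, where $c_0$ is a small constant. Then $k$ is of order $c_0^2\ell^3/\log S$, and $k\le b\le S$.

Take $m=S^6$, $n=S^{40J}$ and

$$x_{\mathbf a}=\lceil L^{3/4}\rceil\sum_i a^{(i)}(20m)^{J-i}\,e_1,$$

where $a^{(i)}$ is the $i$-th letter of $\mathbf a$. Since $L\ge cn/p$, these sites lie in $X$, and they are admissible.

We have $\log n\le80\ell$. Hence $k(p+\log n)\le Cc_0^2\ell^4/\log S=Cc_0^2b$, and (12) holds for small $c_0$ and large $b$. Finally, $\ell^3/\log S=b^{3/4}(\log S)^{-1/4}$. ∎

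Propositions 1 and 3 together prove (3).

We now return to the arrangement of [11]. The domain is the full cube, with $|f|\le h^2$ and $|\phi|\le1$. Consecutive groups of slices are assigned to a line of processors, each of which knows its own data and must return its own part of $u^*$. In one *step*, each processor sends $Bn^2$ bits to each neighbour, where $B\ge1$. Let $N'\ge1$ processors lie entirely in the middle third.

**Proposition 4** *In this arrangement, put*

$$Q=\min\Big\{b^{2/3},\ \frac b{\log n},\ \Big(\frac n{BN'}\Big)^{2/11}\Big\}.$$

*If $Q\ge C$, every algorithm with error at most $2^{-b}$ needs at least $cN'Q$ steps on some data.*

**Proof:** Take $J=1$ and use every point of $X$ as a site, so that $m\ge c(n/p)^3$. Then (12) holds with $S=N'Bn^2$ and $k=p^2$ of order $Q$.

Extend the data of Proposition 2 to the cube by setting $\phi=0$ and $f=-h^2$ outside $D$. Replace the value $-\infty$ by $-1$. Since $|u^*|\le h^2/6$, the solution is unchanged. The data in the middle third do not depend on the tables.

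We use a simulation of the kind found in [9]. Two parties each keep the states of the processors on their own side, and both keep those of the $N'$ middle processors. Information advances by one processor per step. So each party can compute the next $N'$ steps on its own side, including the $N'$ messages sent into the middle. One exchange of these messages lets both update the middle states.

Thus one exchange of $S$ bits simulates $N'$ steps, and more than $N'(k-2)$ steps are needed. ∎

**Remark:** For $N$ equal groups of slices, $N'$ is about $N/3$. Without an obstacle, block Gaussian elimination crosses the line twice, whatever the accuracy. With an obstacle, every algorithm needs, on some data, the time of at least $cQ$ crossings. This includes asynchronous algorithms, since equal speeds and unit delays form one of their admissible executions. Proposition 4 is only a lower bound, and its exponents are not claimed to be optimal.
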